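# How Long Can a Batch Be Reused? The Critical Loop Length of Stochastically Controlled Stochastic Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

In its original form, stochastically controlled stochastic gradient (SCSG) fetches $B$ of the $n$ components of a convex finite sum and runs its whole inner loop on them. The published analysis treats the inner gradients as unbiased, which they are not, and the algorithm was later changed to avoid the difficulty. We determine when the original algorithm converges. With stepsize $\theta/L$, its mean loop length has a critical value of order

$$\frac{B}{\theta^{3/2}}\sqrt{\frac{n}{n-B}}.$$

Below this value we prove convergence rates for convex and strongly convex objectives. Above it the expected error can grow exponentially, even when all components share a minimizer. The two bounds match up to absolute constants, apart from very small batches or stepsizes. Our construction also shows that gradient descent can have constant population risk on realizable smooth convex problems, which disproves a conjecture of Zhang, Teng and Zhang.

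## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where every $f_i$ is convex and smooth. The SCSG method of Lei and Jordan [1] is a variant of SVRG [3] for settings where fetching a component is expensive. Each stage fetches a random batch, computes its average gradient, and takes a geometric number of variance-reduced steps *using that batch alone*. These steps need no communication, so it is tempting to take many. The convex bound in Appendix B.2 of [1] allows any number.

That bound uses the identity $\mathbb E\langle\nu_k,x_k-x^*\rangle=\mathbb E\langle\nabla f(x_k),x_k-x^*\rangle$ for the search direction $\nu_k$. The identity fails because $x_k$ depends on the batch. The authors report the error in a revised version [2, footnotes 4 and 18], where they instead draw the inner indices from all $n$ components. This gives up the free inner loop and leaves a basic question unanswered: for how long can a batch be reused?

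We show that the answer depends on one number. If the stepsize is $\theta/L$ and the mean loop length is $m$, that number is

$$\Lambda=\frac{n-B}{n}\cdot\frac{\theta^3m^2}{B^2}.\tag{1}$$

The method converges when $\theta$ and $\Lambda$ are small (Theorem 1) and can diverge when $\Lambda$ is large (Theorem 2).

Informally, two effects feed each other. The noise of the inner loop leaves an error on the batch of about $\theta$ times the error at the start of the stage. The loop also overfits, so the error on the remaining components can be $(\theta m/B)^2$ times the error on the batch. Those components make up a fraction $(n-B)/n$ of the next batch. The product of these three factors is $\Lambda$.

The main difficulty is to show that so much overfitting can occur when all components have a common minimizer. For gradient descent it was conjectured that it cannot [12]. We construct convex constraints of which any $B$ are satisfied by a short vector, while any slightly larger family is infeasible by a wide margin. This gives both the divergence theorem and a counterexample to the conjecture (Theorem 3).

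Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their scope. Appendix A compares them with earlier work. Appendices B and C contain the proofs.

## 2 Notation, Assumptions and Algorithm

Write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $f_{\mathcal I}=|\mathcal I|^{-1}\sum_{i\in\mathcal I}f_i$. Positive parts of vectors are taken coordinatewise. We always make the following assumption.

**A1** Each $f_i$ is convex with $L$-Lipschitz gradient, and $f$ has a minimizer $x^*$.

For an initial point $\tilde x_0$, put

$$G_n=\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|^2,\qquad D_0=\|\tilde x_0-x^*\|^2,\qquad \Delta_0=f(\tilde x_0)-f(x^*).$$

**Algorithm 1 (SCSG, as in [1]).** The inputs are a stepsize $\eta$, a batch size $B$ and a mean loop length $m\ge2$. Let $\gamma=1-1/m$. For $j=1,\dots,T$:

1. Draw a uniform subset $\mathcal I\subset[n]$ of size $B$ and set $x_0=\tilde x_{j-1}$.
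2. Draw $N$ with $P(N=k)=(1-\gamma)\gamma^{k-1}$ for $k\ge1$.
3. For $k=0,\dots,N-1$, draw $i_k$ uniformly from $\mathcal I$ and set
$$x_{k+1}=x_k-\eta\nu_k,\qquad \nu_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x_0)+\nabla f_{\mathcal I}(x_0).$$
4. Set $\tilde x_j=x_N$.

The output is $\tilde x_T$ or $\bar x_T=T^{-1}\sum_{j=1}^T\tilde x_j$. A stage has communication cost $B$ and expected computation cost $O(B+m)$. We abbreviate

$$\theta=\eta L,\qquad \tau=\eta m,\qquad \rho=\frac{\theta m}{B},\qquad q=1-\frac Bn,$$

so that $\Lambda=q\theta\rho^2$.

## 3 Convergence Analysis

### 3.1 Below the Critical Length

**Theorem 1** *Assume A1 and $\theta+\Lambda\le1/8000$. Let $K=1+q\rho^2$ and $F=(1+\rho)q\tau G_n/B$. There is an absolute constant $C$ for which the following hold.*

1. *In the general convex case,*
$$\mathbb Ef(\bar x_T)-f(x^*)\le CK\left(\frac{D_0}{\tau T}+\frac{\theta\Delta_0}{T}+F\right).$$
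2. *If $f$ is $\mu$-strongly convex and $\alpha=1\wedge\frac{\mu\tau}{1600K}$, then*
$$\mathbb Ef(\tilde x_T)-f(x^*)\le(1+\alpha)^{-T}\left(\frac{CKD_0}{\tau}+\Delta_0\right)+\frac{CKF}{\alpha}.$$

The choice $m=B$ gives $\rho=\theta$ and $\Lambda\le\theta^3$, so it is safe for small $\theta$. Substituting it into Theorem 1 gives the following costs.

**Corollary 1** *Let $m=B$ and $\epsilon\le LD_0/2$. For suitable absolute constants $c$ and $C$, Algorithm 1 reaches expected error $\epsilon$ with the following expected computation and communication costs.*

1. *With $\theta=c(1\wedge L\epsilon/G_n)$ and $2\le B\le1/\theta$, the cost is $O(LD_0/\epsilon+G_nD_0/\epsilon^2)$.*
2. *If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, take $B=n\wedge\lceil2+CG_n/(\mu\epsilon)\rceil$ and $\theta=c(1\wedge\kappa/B)$. The cost is*
$$O\left(\Big(n\wedge\frac{G_n}{\mu\epsilon}+\kappa\Big)\log\frac{LD_0}{\epsilon}\right).$$

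Thus the original algorithm can reach moderate accuracy in less than one pass.

### 3.2 Above the Critical Length

**Theorem 2** *There are absolute constants $B_0$ and $\Lambda_0$ with the following property. Suppose that $B_0\le B<n$, $\;1/(qB^2)\le\theta\le1/4$ and $\Lambda\ge\Lambda_0$. Then there are components satisfying A1 with $G_n=0$, an initial point, and a number $c>0$ such that*

$$\mathbb Ef(\tilde x_T)-f(x^*)\ge c\,2^T\quad\text{for all }T\ge1,\qquad\text{and}\qquad \limsup_{T\to\infty}\mathbb Ef(\bar x_T)=\infty .$$

When $G_n=0$, Theorem 1 gives $\mathbb Ef(\bar x_T)\to f(x^*)$. Hence, for $B_0\le B<n$ and $1/(qB^2)\le\theta\le1/16000$, the worst-case transition between convergence and divergence occurs at

$$m\asymp B\,\theta^{-3/2}q^{-1/2}.$$

**Remark 1** Theorem 2 shows that the convex bound of [1] is false for long loops. It also shows that the case $B=n$ is fragile. With a small constant $\theta$ and $B=n$, every $m$ is safe. Leaving out a single component creates a critical length of order $n^{3/2}$.

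**Remark 2** For $B\le n/6$, the revised algorithm of [2] can diverge as soon as $m\ge6B/\theta$ (Appendix C.2). For small stepsizes, the original algorithm therefore tolerates loops that are longer by a factor of order $\theta^{-1/2}$.

### 3.3 A Consequence for Gradient Descent

Suppose that $B$ nonnegative, convex, $1$-smooth losses are drawn independently from a distribution whose members all vanish at one point of norm $O(1)$. Run gradient descent (GD) or SGD on their average for $t$ steps, and put $\tau=\eta t$. The known bound on the population risk is $O(1/\tau+1/B+\tau/B^2)$ [9, 11]. Zhang, Teng and Zhang [12] matched it for $\tau=O(B)$ and conjectured that it can be improved to $O(1/B)$ for longer training. In fact the last term is necessary until it reaches a constant.

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. For all $B\ge1$ and $\tau\ge CB$, there is a distribution over nonnegative, convex, $1$-smooth losses with a common zero of norm $2$ such that the following holds. Run GD, or SGD with replacement, from the origin on $B$ independent samples, with $\eta\le1$ and any number of steps $t\ge\tau/\eta$. Then the averaged iterate has expected population risk at least*

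$$c\,\big(1\wedge\tau/B^2\big).$$

*The same is true of the last iterate of GD.*

## 4 Discussion

Reusing a batch saves communication but limits the loop length, and (1) identifies that limit up to constants. We have not optimized the constants. Theorem 2 concerns expected error, the criterion used in [1], and does not assert almost sure divergence. It also does not cover $B<B_0$ or $\theta<1/(qB^2)$. Its losses are squared distances to convex cones, so narrower classes such as generalized linear models may allow longer loops.

## A Comparison to Existing Methods

Table 1 records where each method draws its inner indices and what is known about the loop length.

| Method | Inner indices from | New batch each stage? | Convergence | Divergence |
|---|---|---|---|---|
| SCSG, original analysis [1] | batch | Yes | claimed for all $m$ | – |
| SCSG, revised [2] | all components | Yes | $m=B$ | $m\ge6B/\theta$ if $B\le n/6$ (Appendix C.2) |
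| Minibatch-prox [7] | batch | Yes | with an added proximal term | – |
| SVRG on a fixed sample [10] | batch | No | population risk bounds | – |
| SCSG, this paper | batch | Yes | $m\lesssim B\theta^{-3/2}q^{-1/2}$ | $m\gtrsim B\theta^{-3/2}q^{-1/2}$ |

Table 1: Results on subsampled snapshots and batch reuse.

Other analyses of SVRG with subsampled snapshots [4, 5, 6] draw inner indices independently of the batch, so the bias studied here does not arise. Minibatch-prox [7] does reuse its batch and controls the bias through the stability of a regularized subproblem. Algorithm 1 has no such regularization.

Our upper bound uses the replace-one coupling of [8, 9]. The closest result is the stability bound of Lei, Wang and Yuan [10] for SVRG on a fixed sample. Lemma 2 below is a one-stage analogue for geometric loops, expressed through $G_n$. Their sample is never replaced, so error on unseen components does not feed back into their algorithm. That feedback produces the threshold.

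Assigning a bad direction to each possible sample is an idea from generalization lower bounds in convex learning [13, 14, 15]. Among these, Burla and Livni [15] give a lower bound for GD that grows with the training time, for Lipschitz convex losses. Theorem 3 needs smoothness and realizability together, and obtains them from Lemma 3.

## B Technical Proofs

### B.1 Lemmas

Fix one stage and its starting point $x_0$. Extend the inner iteration to all $k\ge0$, independently of $N$. For a sequence $u_k$ independent of $N$, define $\mathcal S(u_k)=\sum_{k\ge0}\gamma^k\mathbb Eu_k$. Since $P(N>k)=\gamma^k$, which equals $(m-1)P(N=k)$ for $k\ge1$,

$$\mathcal S(u_k)=\mathbb Eu_0+(m-1)\mathbb Eu_N,\qquad \mathcal S(u_{k+1}-u_k)=\mathbb Eu_N-\mathbb Eu_0.\tag{2}$$

This is the geometric summation of [1]. Gradient steps with $\theta\le1$ are nonexpansive, so $\|x_k\|$ grows at most linearly in $k$ and all series below converge absolutely.

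Let $h_i(x)=f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle$. These functions are nonnegative and average to $f-f(x^*)$. By smoothness,

$$\|\nabla h_i(x)\|^2\le2Lh_i(x),\qquad h_i(x')\le2h_i(x)+L\|x-x'\|^2.\tag{3}$$

Put $g=\nabla f_{\mathcal I}(x^*)$. Lemma 1 of [1] states that $\mathbb Eg=0$ and $\mathbb E\|g\|^2=\frac{(n-B)G_n}{(n-1)B}$. The latter is at most $2qG_n/B$.

**Lemma 1** *Let $\theta\le1/4$. Conditionally on $\mathcal I$,*

$$\begin{aligned}\mathbb E\|x_N-x^*\|^2+(2-4\theta)\eta\,\mathcal S(h_{\mathcal I}(x_k))\le{}&\|x_0-x^*\|^2+4\theta\tau h_{\mathcal I}(x_0)\\&+2\eta\tau\|g\|^2-2\eta\,\mathcal S(\langle g,x_k-x^*\rangle).\end{aligned}$$

**Proof [Lemma 1]** Let $\mathbb E_k$ denote expectation over $i_k$. The mean of $\nu_k$ is $\nabla h_{\mathcal I}(x_k)+g$, and its variance is that of $\nabla h_{i_k}(x_k)-\nabla h_{i_k}(x_0)$. Hence

$$\begin{aligned}\mathbb E_k\|\nu_k\|^2&\le2\|g\|^2+2\mathbb E_k\|\nabla h_{i_k}(x_k)\|^2+2\mathbb E_k\|\nabla h_{i_k}(x_0)\|^2\\&\le2\|g\|^2+4Lh_{\mathcal I}(x_k)+4Lh_{\mathcal I}(x_0).\end{aligned}$$

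Convexity gives $\mathbb E_k\langle\nu_k,x_k-x^*\rangle\ge h_{\mathcal I}(x_k)+\langle g,x_k-x^*\rangle$. Expand $\|x_{k+1}-x^*\|^2$ and apply (2). ■

Suppose that $B<n$. Draw distinct indices $z_1,\dots,z_B,z'$ uniformly. Run the stage on $(z_1,z_2,\dots,z_B)$ and on $(z',z_2,\dots,z_B)$, using the same $N$ and the same random positions within the batch. Call the iterates $x_k$ and $x_k'$. With expectations now including the batch, set

$$J=\mathbb E\|x_N-x_N'\|^2,\qquad H=\frac1m\mathcal S(h_{\mathcal I}(x_k)),\qquad \Delta=f(x_0)-f(x^*).$$

**Lemma 2** *If $\theta\le1$, then*

$$LJ\le48\rho^2G_n/L+96\rho^2H+64\theta\rho(H+\Delta),\tag{4}$$

$$|\mathbb E\langle g,x_N-x^*\rangle|\le q\sqrt{G_nJ},\qquad \mathbb Ef(x_N)-f(x^*)\le4H+qLJ.\tag{5}$$

**Proof [Lemma 2]** Let $l$ be the position drawn at step $k$, and let $\delta_k=x_k-x_k'$. Then $\nu_k-\nu_k'=\chi_k+\zeta_k-\zeta_k'$, where

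$$\begin{aligned}\chi_k&=I(l\ne1)\big(\nabla f_{z_l}(x_k)-\nabla f_{z_l}(x_k')\big),\\ \zeta_k&=I(l=1)\big(\nabla f_{z_1}(x_k)-\nabla f_{z_1}(x_0)\big)+\nabla f_{z_1}(x_0)/B,\end{aligned}$$

and $\zeta_k'$ is defined in the same way from $z'$ and $x_k'$. Cocoercivity gives $\langle\chi_k,\delta_k\rangle\ge\|\chi_k\|^2/L$. Therefore

$$\|\delta_{k+1}\|^2\le\|\delta_k\|^2-2\eta\langle\zeta_k-\zeta_k',\delta_k\rangle+4\eta^2(\|\zeta_k\|^2+\|\zeta_k'\|^2).$$

We have $\mathbb E_k\zeta_k=\nabla f_{z_1}(x_k)/B$ and, by (3),

$$\mathbb E_k\|\zeta_k\|^2\le\frac{\|\nabla f_{z_1}(x_k)\|^2}{B^2}+\frac{4L}{B}\big(h_{z_1}(x_k)+h_{z_1}(x_0)\big).$$

Exchangeability gives $\mathbb Eh_{z_1}(x_k)=\mathbb Eh_{\mathcal I}(x_k)$. Thus $\mathcal S(\|\nabla f_{z_1}(x_k)\|^2)\le mW$ with $W=2G_n+4LH$. The same bounds hold for the primed run. Also $\mathcal S(\|\delta_k\|^2)\le mJ$. By (2) and Cauchy–Schwarz,

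$$J\le\frac{4\tau}{B}\sqrt{WJ}+8\eta\tau\left(\frac W{B^2}+\frac{4L(H+\Delta)}B\right).$$

The first term is at most $J/2+8\tau^2W/B^2$. Together with $\eta\le\tau/2$, this proves (4).

For functions $\phi_1,\dots,\phi_n$, separating the indices inside and outside the batch gives

$$\mathbb E\frac1n\sum_i\phi_i(x_N)=(1-q)\,\mathbb E\phi_{z_1}(x_N)+q\,\mathbb E\phi_{z_1}(x_N').$$

With $\phi_i(x)=\langle\nabla f_i(x^*),x-x^*\rangle$ the left side vanishes. Hence

$$\mathbb E\langle g,x_N-x^*\rangle=q\,\mathbb E\langle\nabla f_{z_1}(x^*),\delta_N\rangle,$$

which proves the first part of (5). For the second, take $\phi_i=h_i$ and use (3) and $\mathbb Eh_{\mathcal I}(x_N)\le mH/(m-1)\le2H$. ■

Both lower bounds rest on the next lemma.

**Lemma 3** *Let $1\le r\le b$ and $M\ge b+r$ be integers, and put $\lambda=\sqrt r/(120b)$. Let $S$ and $U$ range over subsets of $[M]$ of sizes $b$ and $b+r$ respectively. There are vectors $\psi_S$, $a_{i,U}$ $(i\in U)$ and $u_i$ $(i\in[M])$ in the unit ball of a Euclidean space such that*

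$$\sum_{i\in U}a_{i,U}=0,\qquad \langle a_{i,U},\psi_S\rangle\ge\lambda\ \text{ for }i\in S\cap U,\qquad \langle a_{i,U},u_i\rangle\ge\frac1{10}.$$

**Proof [Lemma 3]** For $t=0,\dots,\lceil\log_2(2b)\rceil$, let $s_t=1/(2^{t+1}r)$. For $A\subset[M]$, let $\psi_A^t\in(\mathbb R^2)^{\otimes M}$ be the product vector whose $l$-th factor is $(\sqrt{1-s_t},\sqrt{s_t})$ if $l\in A$ and $(1,0)$ otherwise. For $i\in U$, obtain $\varphi_{i,U}^t$ from $\psi_U^t$ by replacing its $i$-th factor with $(0,1)$. These are unit vectors, and

$$\langle\varphi^t_{i,U},\psi_S^t\rangle=I(i\in S)\sqrt{s_t}\,(1-s_t)^{|U\triangle S|/2}.$$

With $e_i$ the standard basis of $\mathbb R^M$, define

$$\psi_S=\frac12\Big(\bigoplus_t2^{-t/4}\psi_S^t\Big)\oplus0,\qquad \varphi_{i,U}=\Big(\bigoplus_t2^{-t/4}\varphi_{i,U}^t\Big)\oplus e_i,\qquad u_i=0\oplus e_i,$$

$$a_{i,U}=\frac15\Big(\varphi_{i,U}-\frac1{|U|}\sum_{l\in U}\varphi_{l,U}\Big).$$

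The norm bounds follow from $\sum_t2^{-t/2}<4$. The first and third properties are immediate.

For the second, let $i\in S\cap U$ and $\ell=|U\setminus S|$. Then $r\le\ell\le2b$ and $|U\triangle S|\le2\ell$, so

$$\langle a_{i,U},\psi_S\rangle\ge\frac1{10}\cdot\frac{\ell}{b+r}\sum_t\frac{2^{-t}}{\sqrt{2r}}(1-s_t)^\ell .$$

Keep only the term with $2^{t-1}r<\ell\le2^tr$. For it, $(1-s_t)^\ell\ge1/2$ and $2^{-t}\ell\ge r/2$. The inner product is therefore at least $\sqrt r/(80\sqrt2\,b)\ge\lambda$. ■

**Lemma 4** *In the notation of Lemma 3, let $R_1,\dots,R_M\ge0$ satisfy $\sum_{i\in U}R_i\ge2\beta$ for every $U$. If $\sum_{i\in S}R_i\le\beta$, then*

$$\sum_{i\in[M]\setminus S}R_i^2\ge(M-b)\beta^2/r^2.$$

**Proof [Lemma 4]** Averaging over $U\supset S$ shows that the mean of $R_i$ over $[M]\setminus S$ is at least $\beta/r$. Apply Cauchy–Schwarz. ■

### B.2 Convergence Analysis Below the Critical Length

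**Proof [Theorem 1]** Consider one stage with $B<n$. (For $B=n$ the same argument applies, with every term containing $q$ omitted.) Put

$$\omega=\frac1{400K},\qquad \omega'=\frac1{400\rho(1+q\rho)}.$$

Average Lemma 1 over the batch. By (2), (5) and $\mathbb Eg=0$, its last term is at most

$$2\tau q\sqrt{G_nJ}\le\omega'\tau qLJ+\frac{\tau qG_n}{\omega'L}\le\omega'\tau qLJ+400\tau F.$$

Here we used $F=q\rho(1+\rho)G_n/L$. Also $2\eta\tau\,\mathbb E\|g\|^2\le2\tau F$. Adding $\omega\tau$ times the second inequality of (5) gives

$$\begin{aligned}\mathbb E\|x_N-x^*\|^2+\omega\tau\big(\mathbb Ef(x_N)-f(x^*)\big)\le{}&\|x_0-x^*\|^2+4\theta\tau\Delta+402\tau F\\&-\big(\tfrac32-4\omega\big)\tau H+(\omega+\omega')\tau qLJ.\end{aligned}$$

By (4) and $q\rho\le K/2$,

$$(\omega+\omega')qLJ\le F+H/2+\theta(H+\Delta).$$

The total coefficient of $H$ is therefore negative, and we drop it. Writing $D_j=\mathbb E\|\tilde x_j-x^*\|^2$ and $\Delta_j=\mathbb Ef(\tilde x_j)-f(x^*)$, we obtain

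$$D_j+\omega\tau\Delta_j\le D_{j-1}+5\theta\tau\Delta_{j-1}+403\tau F.\tag{6}$$

Since $\theta K=\theta+\Lambda\le1/8000$, we have $5\theta\le\omega/4$.

1. Summing (6) over $j$ gives
$$\tfrac34\omega\tau\sum_{j=1}^T\Delta_j\le D_0+5\theta\tau\Delta_0+403T\tau F.$$
Part 1 follows from convexity of $f$.
2. Let $\Psi_j=D_j+\omega\tau\Delta_j/4$. Since $\Delta_j\ge\mu D_j/2$, inequality (6) implies $(1+\alpha)\Psi_j\le\Psi_{j-1}+403\tau F$. Thus
$$\Psi_T\le(1+\alpha)^{-T}\Psi_0+403\tau F/\alpha.$$
Part 2 follows from $\Delta_T\le4\Psi_T/(\omega\tau)$. ■

### B.3 Divergence Analysis Above the Critical Length

**Proof [Theorem 2]** By scaling, take $L=2$. Put $\sigma^2=\eta^2m/B=\theta\rho/4$.

The proof uses absolute constants chosen in the following order: $p_0$ and $C_1$ in Step 2, then a small $\xi\in(0,1)$, then a large $B_0$, and finally a large $\Lambda_0$. Set

$$\rho_1=\Big(\frac{\xi}{4800C_1}\Big)^2\rho.$$

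Since $\rho^2\ge\Lambda_0$, we may assume $\rho_1\ge2B_0+4$ and $m\ge B$. In Step 4 we choose integers $M,b,r$ with

$$b\ge B_0,\qquad b/\rho_1\le r\le b,\qquad b+r\le M\le n.\tag{7}$$

Call a batch *full* if $S=\mathcal I\cap[M]$ has exactly $b$ elements, and let $\pi$ be the probability of this event.

**Step 1: the components.** Take the vectors of Lemma 3. Write $x=(y,w)$, with $y$ in the space of that lemma and $w\in\mathbb R^M$. Let $w_{-i}$ be $w$ with its $i$-th coordinate set to zero. For $i\le M$, define closed convex cones and distances by

$$\mathcal C_i=\{x:\langle a_{i,U},y\rangle\ge\xi\lambda\|w_{-i}\|\text{ for all }U\ni i\},$$

$$R_i(x)=\operatorname{dist}(x,\mathcal C_i),\qquad \mathcal C_i'=\{x:R_i(x)\le w_i\}.$$

Set

$$f_i=\tfrac12\operatorname{dist}^2(\cdot,\mathcal C_i)+\tfrac12\operatorname{dist}^2(\cdot,\mathcal C_i')\quad(i\le M),\qquad f_i=0\quad(i>M).$$

These functions are convex and $2$-smooth. All are minimized at $x^*=0$, so $G_n=0$.

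Let $v_i=(v_i^y,v_i^w)$ be $x$ minus its projection onto $\mathcal C_i$. Since $R_i$ does not depend on $w_i$,

$$\operatorname{dist}^2(x,\mathcal C_i')=\min_{0\le t\le R_i}\{t^2+(R_i-t-w_i)_+^2\}.$$

The optimal $t$ is $(R_i-w_i)/2$ clipped to $[0,R_i]$. The projection onto $\mathcal C_i'$ moves a distance $t$ along $-v_i$ and raises $w_i$ by $d_i=(R_i-t-w_i)_+$. With $e_i$ the unit vector of the coordinate $w_i$, which is orthogonal to $v_i$, it follows that

$$\nabla f_i=c_iv_i-d_ie_i,\qquad c_i\in[1,2],\qquad d_i\ge\frac{(R_i-w_i)_+}2,\qquad f_i\le R_i^2+\frac{d_i^2}2.\tag{8}$$

For $i>M$ put $v_i=0$, $d_i=0$ and $c_i=1$. We record three further facts.

(a) The vector $v_i^w$ is a multiple of $w_{-i}$ with coefficient in $[0,1]$. Indeed, every nonempty section of $\mathcal C_i$ at fixed $y$ restricts $w_{-i}$ to a centered ball.

(b) If $i\in S$ and $|S|=b$, then

$$\|v_i^w\|\le-\xi\langle v_i^y,\psi_S\rangle,\qquad \|v_i^w\|\le10\xi\lambda R_i.$$

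Indeed, $v_i$ lies in the polar cone of $\mathcal C_i$, and $\mathcal C_i$ contains $(\xi\psi_S,\hat w)$ and $(10\xi\lambda u_i,\hat w)$ for every unit vector $\hat w$.

(c) For every $U$ of size $b+r$,

$$\sum_{i\in U}R_i\ge\frac{\xi\sqrt r}{240}\|w\|.$$

Indeed, $2R_i\ge\xi\lambda\|w_{-i}\|-\langle a_{i,U},y\rangle$, because the right side is $2$-Lipschitz and nonpositive on $\mathcal C_i$. Sum over $i\in U$ and use $\sum_{i\in U}a_{i,U}=0$. For $w\ne0$ we have $\sum_{i\in U}\|w_{-i}\|\ge\sum_{i\in U}\|w_{-i}\|^2/\|w\|\ge b\|w\|$.

We will show that each stage at least doubles the expectation of

$$\Phi(x,\mathcal I)=I(\mathcal I\text{ is full})\Big(\sigma^2\sum_{i\in S}\big(16d_i(x)^2-R_i(x)^2\big)-\xi^{-4}\|x\|^2\Big)_+ .$$

**Step 2: the inner loop makes $w$ large.** Condition on a pair $(x_0,\mathcal I)$ with $\Phi>0$, and put $s^2=\sigma^2\sum_{i\in S}d_i(x_0)^2$. Then

$$\Phi(x_0,\mathcal I)\le16s^2,\qquad \sigma^2\sum_{i\in S}R_i(x_0)^2\le16s^2,\qquad \|x_0\|\le4\xi^2s.\tag{9}$$

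Write $w^o$ for the restriction of $w$ to $[M]\setminus S$. We claim that, with probability at least $p_0$, the point $x=x_N$ satisfies

$$\|w\|\ge\frac s{10},\qquad \|x\|\le C_1s,\qquad \sum_{i\in S}R_i(x)^2\le\frac{C_1^2s^2}\rho,\qquad \|w^o\|\le5\xi^2s.\tag{10}$$

Decompose $x_k=x_0+Z_k+Y_k$, where

$$Z_k=\eta\sum_{l<k}\big(\nabla f_{i_l}(x_0)-\nabla f_{\mathcal I}(x_0)\big),\qquad Y_k=-\eta\sum_{l<k}\nabla f_{i_l}(x_l).$$

Let $Q_k$ be the martingale obtained from $Z_k$ by replacing every $\nabla f_i(x_0)$ with $c_i(x_0)v_i^w(x_0)$. If $N_i$ counts the draws of index $i$, the $w$-part of $Z_N$ is $Q_N+V$, where

$$V=\eta\sum_{i\in S}(N/B-N_i)\,d_i(x_0)\,e_i .$$

By (8), (9), (b) and Doob's inequality,

$$\mathbb E\|Z_N\|^2\le65s^2,\qquad \mathbb E\max_{k\le N}\|Q_k\|^2\le(160\xi\lambda s)^2.\tag{11}$$

Next apply Lemma 1 with $g=0$ and $h_i=f_i$. Since $4\theta\tau f_{\mathcal I}(x_0)=8\sigma^2\sum_{i\in S}f_i(x_0)\le136s^2$, we get from (2) that

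$$\mathbb E\|x_N\|^2+\frac\rho8\,\mathbb E\sum_{i\in S}R_i(x_N)^2\le152s^2.\tag{12}$$

We now bound $V$ from below. The event $N\ge m$ has probability at least $1/4$. Given such an $N$, the variable $X_i=N/B-N_i$ has mean zero, variance $v\ge m/(2B)\ge1/2$, and fourth moment at most $3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|X_i|\ge\sqrt{v/5}$, and hence $\mathbb E(X_i)_+^2\ge v/20$.

Put $A=\eta^2v\sum_{i\in S}d_i(x_0)^2\ge s^2/2$. Still conditioning on $N$, we have $\mathbb E\|V_+\|^2\ge A/20$ and, by Minkowski's inequality, $\mathbb E\|V_+\|^4\le5A^2$. The Paley–Zygmund inequality gives $\|V_+\|^2\ge A/40$ with conditional probability at least $1/8000$. Therefore

$$P(\|V_+\|\ge s/9)\ge2p_0,\qquad p_0=1/64000.$$

Apply Markov's inequality to (11) and (12). For an absolute constant $C_1\ge2$, the following all hold with probability at least $p_0$:

$$\|V_+\|\ge s/9,\qquad \|Z_N\|\le C_1s,\qquad \max_{k\le N}\|Q_k\|\le C_1\xi\lambda s,$$

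together with the second and third inequalities of (10). We prove the other two on this event.

Let $w^{(k)}$ be the $w$-part of $x_k$. Then

$$w^{(N)}=w^{(0)}+V+Q_N+\eta\sum_{k<N}d_{i_k}(x_k)e_{i_k}-\eta\sum_{k<N}c_{i_k}(x_k)v_{i_k}^w(x_k).$$

The first sum has nonnegative coordinates. By (b), the last term has norm at most $\xi\langle Y_N^y,\psi_S\rangle\le\xi\|Y_N\|\le\xi(2C_1+4)s$. For small $\xi$, therefore,

$$\|w^{(N)}\|\ge\|V_+\|-4\xi^2s-C_1\xi s-\xi(2C_1+4)s\ge s/10.$$

By (a), step $k$ multiplies $w^o$ by a scalar in $[0,1]$ and then adds $(Q_{k+1}-Q_k)^o$. After unrolling this recursion, the weights on the increments of $Q$ are nondecreasing in $k$ and lie in $[0,1]$. Summation by parts gives

$$\|(w^{(N)})^o\|\le\|x_0\|+2\max_{k\le N}\|Q_k\|\le4\xi^2s+2C_1\xi\lambda s\le5\xi^2s.$$

The last inequality holds for large $B_0$, because $\lambda\le1/(120\sqrt{B_0})$. This proves (10).

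**Step 3: a large $w$ causes large errors outside the batch.** Let $x$ be any point satisfying (10) for some $s>0$ and some $S$ of size $b$. Put $\beta=\xi\sqrt r\,s/4800$. By (c), $\sum_{i\in U}R_i\ge2\beta$ for every $U$. By (10) and $r\ge b/\rho_1$,

$$\sum_{i\in S}R_i\le C_1s\sqrt{b/\rho}\le\beta.$$

Lemma 4 yields

$$\sum_{i\in[M]\setminus S}R_i^2\ge\Xi:=\frac{M-b}r\Big(\frac{\xi s}{4800}\Big)^2\ge\Big(\frac{\xi s}{4800}\Big)^2 .$$

By (8), $R_i\le2d_i+|w_i|$, so $16d_i^2-R_i^2\ge R_i^2-4w_i^2$. Use this outside $S$, and use $16d_i^2-R_i^2\ge-R_i^2$ inside $S$. For small $\xi$ and $\rho_1\ge4$,

$$\sum_{i\le M}(16d_i^2-R_i^2)\ge\Xi-100\xi^4s^2-C_1^2s^2/\rho\ge\Xi/2.$$

A new batch $\mathcal I'$, conditioned on being full, contains each $i\le M$ with probability $b/M$. Hence

$$\mathbb E\Phi(x,\mathcal I')\ge\left(\frac{\Gamma}2\Big(\frac\xi{4800}\Big)^2-\frac{C_1^2}{\xi^4}\right)s^2,\qquad \Gamma:=\frac{\pi\sigma^2b(M-b)}{Mr}.\tag{13}$$

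**Step 4: choice of $M,b,r$.** There are two cases, and (7) holds in each.

1. If $B/\rho_1\le n-B$, take $M=n$, $b=B$ and $r=\lceil B/\rho_1\rceil$. Then $\pi=1$ and $\Gamma=\sigma^2qB/r\ge q\theta\rho(B\wedge\rho_1)/8$.
2. Otherwise take $b=\lfloor\rho_1/2\rfloor$, $M=b+1$ and $r=1$. A batch is full when it omits exactly one element of $[M]$. Since $(n-B)b\le B/2$, a union bound gives
$$\pi\ge Mq\Big(1-\frac{(n-B-1)b}{n-1}\Big)\ge\frac{q\rho_1}4 .$$
Thus $\Gamma\ge q\theta\rho\rho_1/32$.

The assumption $q\theta B^2\ge1$ gives $q\theta\rho B\ge\sqrt\Lambda$, and $q\theta\rho\rho_1$ is a fixed multiple of $\Lambda$. For large $\Lambda_0$, the right side of (13) is therefore at least $32s^2/p_0$.

**Step 5: conclusion.** Choose any $S$ of size $b$ and any $i\in S$. The point $\tilde x_0=(\xi\psi_S,e_i)$ satisfies (10) with $s=1$. Let $\Phi_j=\Phi(\tilde x_{j-1},\mathcal I_j)$, where $\mathcal I_j$ is the $j$-th batch. Steps 3 and 4 give $\mathbb E\Phi_1\ge32/p_0$. Steps 2–4 and (9) give $\mathbb E\Phi_{j+1}\ge2\mathbb E\Phi_j$.

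Write $\tilde w_T$ and $\bar w_T$ for the $w$-parts of $\tilde x_T$ and $\bar x_T$. By (9) and (10),

$$\mathbb E\|\tilde w_T\|^2\ge p_0\,\mathbb E\Phi_T/1600\ge2^T/100.$$

By (c), $f(x)\ge c'\|w\|^2$ for some $c'>0$, which proves the first assertion. Finally, $\tilde w_T=T\bar w_T-(T-1)\bar w_{T-1}$. One of $\mathbb E\|\bar w_T\|^2$ and $\mathbb E\|\bar w_{T-1}\|^2$ is thus at least $2^T/(400T^2)$, which proves the second. ■

## C Miscellanies

### C.1 Overfitting of Gradient Descent (Theorem 3)

**Proof [Theorem 3]** Let $C=2\cdot10^6$. Apply Lemma 3 with $b=B$, $M=2B^2$ and $r=\lceil CB^2/\tau\rceil\le B$. For $x=(y,p)$ with $p\in\mathbb R$, let $R_i(x)$ be the distance from $x$ to

$$\{(y,p):\langle a_{i,U},y\rangle+\lambda p/2\ge\lambda\text{ for all }U\ni i\}.$$

Take $f_i=R_i^2/2$ with $i$ uniform on $[M]$. All these losses vanish at $(0,2)$.

With probability at least $3/4$, the sample is a set $S$ of $B$ distinct indices. Condition on such a sample. The point $u=(\psi_S,0)$ is a zero of every sampled loss. Let $\phi$ be one of these losses or their average. Smoothness and convexity give $\langle\nabla\phi(x),x-u\rangle\ge\phi(x)+\|\nabla\phi(x)\|^2/2$, so for $\eta\le1$,

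$$\|x-\eta\nabla\phi(x)-u\|^2\le\|x-u\|^2-2\eta\phi(x).$$

Every iterate therefore stays within distance $1$ of $u$ and has $p\le1$. Summing the same inequality shows that the average $\hat x$ of $x_0,\dots,x_{t-1}$ satisfies $\mathbb Ef_S(\hat x)\le1/(2\tau)$. The last iterate of GD satisfies this bound too, by monotonicity, and may also serve as $\hat x$.

At $\hat x$ we have $2R_i\ge\lambda/2-\langle a_{i,U},y\rangle$ for $i\in U$. Thus $\sum_{i\in U}R_i\ge2\beta$ with $\beta=\sqrt r/960$. With probability at least $1/2$ we have $f_S(\hat x)\le1/\tau$, and then

$$\sum_{i\in S}R_i\le B\sqrt{2/\tau}\le\beta.$$

On this event, Lemma 4 shows that the population risk is at least

$$\frac{(M-B)\beta^2}{2Mr^2}\ge\frac1{4\cdot960^2\,r}.$$

Since $r\le1+CB^2/\tau$, the theorem follows. ■

### C.2 Inner Indices Drawn from All Components (Remark 2)

Modify Algorithm 1 by drawing $i_k$ from $[n]$. Suppose that $n\ge6B$, $\theta\le1$ and $\rho\ge6$. On the real line, let $f_1(x)=Lx^2/2$ and let the other components vanish.

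If $1\notin\mathcal I$, the iterate does not move. If $1\in\mathcal I$, then

$$\mathbb E(x_{k+1}-x_0)=(1-\theta/n)\,\mathbb E(x_k-x_0)-\theta x_0/B,$$

and averaging over $N$ gives

$$\mathbb Ex_N=\Big(1-\frac{\rho}{1+(m-1)\theta/n}\Big)x_0 .$$

The fraction is at least $\rho/(1+\rho/6)\ge3$. Hence $\mathbb E\tilde x_j^2\ge(1+3B/n)\,\mathbb E\tilde x_{j-1}^2$, and the expected error diverges. If $N$ is geometric on $\{0,1,\dots\}$ with mean $m$, as in [2], then $m-1$ becomes $m$ and the conclusion is unchanged.
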